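\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Pow}{\mathrm{Pow}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bPhi}{\bar\Phi}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Nearly Optimal P-value Weights Under Arbitrary Known Gaussian Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study p-value weighting for $J$ jointly Gaussian test statistics with a known, otherwise arbitrary, correlation matrix. The aim is to choose one critical value per hypothesis so as to maximize average power under a prior on the effect sizes, subject to the exact family-wise error constraint. We show that this non-convex problem has bounded complexity. For every $\eps>0$ there is a list of valid weightings that contains, for every prior, one whose average power is within $\eps$ of the optimum. The length of the list is bounded independently of $J$ and of the correlation. For fixed $\eps$ the list can be found in randomized polynomial time. Its length is doubly exponential in a power of $1/\eps$, and this cannot be avoided. If the tests are equally important and the largest eigenvalue of the correlation matrix is at most $J^{1-c}$ with $c>0$, a single convex program gives weights that are asymptotically optimal for all priors at once. These errors are additive; for independent blocks we also give a relative guarantee. The main tool is a dimension-free compactness theorem for convex functions of Gaussian variables.
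\end{abstract}

\tableofcontents

\section{Introduction}

A genome-wide association study tests a very large number of variants, and nearby variants are strongly correlated. Two kinds of outside information can reduce the cost of this multiplicity. Earlier studies suggest the effect sizes, and reference panels give the correlations. It is natural to ask how to use the two together.

P-value weighting rejects the $i$-th of $J$ hypotheses when $P_i\le qw_i$. The weighted Bonferroni method controls the family-wise error rate at $\alpha=Jq$ by requiring $\sum_i w_i\le J$. \citet{DFKO} maximized its average power under a Gaussian prior on the effect sizes. Their problem is not convex, but the objective and the constraint are both sums over the tests. The Lagrangian therefore splits into one-dimensional problems, and this yields a nearly exact solution.

The Bonferroni constraint ignores correlation, which can cost nearly all of the power (Section \ref{sec:convex}). The exact constraint bounds the probability that a $J$-dimensional Gaussian vector leaves an orthant. It does not split, and the objective is still not concave. We know of no earlier efficient algorithm with a global guarantee for this problem.

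We solve it to any additive accuracy $\eps$, for every known correlation matrix and every prior. The solution rests on a structural fact. Fix the level, the correlation, and the importance given to each test. Then \emph{a bounded number of weightings is enough for all priors}, and the bound depends only on $\eps$ and $\alpha$ (Theorem \ref{thm:class}). However much is known about a million effect sizes, a bounded number of bits of that knowledge suffices to choose nearly optimal weights. The list of weightings can be computed in time polynomial in $J$, with an exponent that does not depend on $\eps$ (Theorem \ref{thm:alg}).

The dependence on $\eps$ is doubly exponential, so these two theorems do not give a practical method. Two further results give simpler methods under conditions on the correlation. If the largest eigenvalue is not too large, the list can be replaced by the solution of one convex program (Theorem \ref{thm:ref}). If the tests form independent blocks, a linear program gives a relative guarantee, which remains informative when the average power is tiny (Theorem \ref{thm:block}). Throughout, optimality is among single-step procedures with critical values fixed in advance. We make no claim about stepwise procedures.

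Section \ref{sec:rel} reviews earlier work and Section \ref{sec:thy} states the main results. Section \ref{sec:gwas} turns to association studies. The supplementary material contains the proofs and the algorithm (Section \ref{sec:proofs}).

\section{Related Work}
\label{sec:rel}

Optimal Bonferroni weights for known effects go back to \citet{Spj}, and were made explicit in the Gaussian model by \citet{Rubin} and \citet{RW}. \citet{WKY} introduced priors and optimized numerically for a few tests. \citet{DFKO} handled Gaussian priors at scale, and \citet{Dob} added convex side constraints. The large-scale methods among these use the Bonferroni constraint.

The single-step max-$T$ method of \citet{WY} uses the correlation, with a common critical value. \citet{Eskin} and \citet{Darnell} developed numerical procedures for unequal thresholds in correlated association tests with known effects. \citet{Rosset} and \citet{DH} optimize over larger classes of procedures, but for exchangeable problems. \citet{FR} study optimal shapes of simultaneous confidence bands for a given loss.

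Our first convex program is the dual of a semi-discrete transport problem \citep{AHA}, in the form used for conditional value at risk by \citet{RU}. Theorem \ref{thm:ref}(a) is in the spirit of the competitive optimality of Shannon codes \citep{Cover}. The use of Ehrhard's inequality to obtain variance-sensitive bounds follows \citet{PV}, and small variances of Gaussian maxima are the subject of \citet{Chat}.

The closest work to our compactness theorem is that of \citet{DNOS}. They approximate one Gaussian supremum by a maximum of boundedly many terms, with an error proportional to its expectation. That expectation can be of order $(\log J)^{1/2}$ here. We need a small absolute error, simultaneously for all choices of critical values. Covering numbers for convex functions in a fixed dimension were found by \citet{GS}; our bound does not involve the dimension.

\section{Theoretical results}
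\label{sec:thy}

\subsection{Background}

We observe $T=\mu+Z$, where $Z\sim\mathcal N(0,\Sigma)$ and $\Sigma$ is a known $J\times J$ correlation matrix, possibly singular, with $J\ge2$. We test $H_i:\mu_i\le0$ against $\mu_i>0$; this reverses the sign convention of \citet{DFKO}. Write $\bPhi=1-\Phi$ and $z_p=\bPhi^{-1}(p)$, and fix $\alpha\in(0,1/2]$. The symbols $C,c$ denote positive absolute constants, and $C_\alpha,c_\alpha$ denote positive constants that depend only on $\alpha$. They may change from line to line.

A \emph{weighting} is a vector $t\in(-\infty,\infty]^J$ of critical values. It rejects $H_i$ when $T_i>t_i$, which corresponds to the weights $w_i=\bPhi(t_i)/q$. Let
\[
M_t=\max_i\,(Z_i-t_i).
\]
The least favorable mean is $\mu=0$. So the family-wise error rate is strongly controlled at $\alpha$ exactly when $\pr(M_t>0)\le\alpha$. We then call $t$ \emph{valid}.

Let $\pi$ be a fixed probability vector with positive entries, giving the importance of each test. The usual choice is $\pi_i=1/J$. We want to solve
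\begin{equation}
\label{problem}
\max_t\ \Pow(t)=\sum_{i=1}^J\pi_iF_i(t_i)\quad\text{subject to}\quad\pr(M_t>0)\le\alpha .
\end{equation}
The \emph{power curves} $F_i$ are any nonincreasing functions with values in $[0,1]$ that are 1-Lipschitz on $\R$. Every prior on $\mu$ gives such curves, through $F_i(x)=E\,\bPhi(x-\mu_i)$. The prior $\mathcal N(\eta_i,\sigma_i^2)$ gives $F_i(x)=\bPhi\{(x-\eta_i)/(1+\sigma_i^2)^{1/2}\}$, as in the Bayes weights problem. Counting only true discoveries gives $F_i(x)=E\{\bPhi(x-\mu_i);\,\mu_i>0\}$, which is also allowed. We write $\Pow^*$ for the supremum in \eqref{problem}.

To compare two weightings for all priors at once, define
\[
\Delta(s,t)=\sum_{i=1}^J\pi_i\min\{1,(s_i-t_i)_+\},
\]
with $\infty-\infty=0$. Then $\Pow(s)\ge\Pow(t)-\Delta(s,t)$ for all power curves.

\subsection{One convex program is often enough}
\label{sec:convex}

We begin with a weighting that does not use the prior. Let the \emph{reference weighting} $b$ be a minimizer over $\R^J$ of the convex function
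\begin{equation}
\label{ref}
L(s)=E(M_s)_++\alpha\sum_{i=1}^J\pi_is_i .
\end{equation}
Its first-order condition has a simple meaning. Blame each family-wise error on the test that exceeds its critical value by the most. Then test $i$ is blamed with probability $\alpha\pi_i$.

Let $\lambda$ be the largest eigenvalue of the matrix with entries $(\pi_i\pi_j)^{1/2}\Sigma_{ij}$. For equal importances, $\lambda=\lambda_{\max}(\Sigma)/J$.

\begin{theorem}[The reference weighting]
\label{thm:ref}
A minimizer $b$ of \eqref{ref} exists, and $\pr(M_b>0)=\alpha$. Every valid $t$ satisfies the following.
\begin{enumerate}
\item[(a)] For all $x\ge0$, the set $S=\{i:t_i\le b_i-x\}$ has $\pi(S)\le\bPhi(z_\alpha+x)/\alpha$.
\item[(b)] If $\ell=\log(1/\lambda)>0$, then
\[
\Delta(b,t)\le C_\alpha\left\{\frac{\log(4\ell^{-1}\log J)}{\ell}\right\}^{1/2}.
\]
\end{enumerate}
\end{theorem}

Part (a) holds for every $J$ and $\Sigma$. At $\alpha=0.05$, no valid weighting lowers more than $8.2\%$ of the reference critical values by one standard error, or more than $0.3\%$ of them by two, as measured by $\pi$. Part (b) shows that $b$ is asymptotically uniformly most powerful among weightings when $\log(1/\lambda)/\log\log J\to\infty$. If $\lambda\le J^{-c}$, its loss is $O\{(\log J)^{-1/2}\}$, even against a weighting that knows $\mu$.

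The gain from using the correlation can be as large as possible. Take $J=m^2$ equally important tests in $m$ independent groups of size $m$. In $\lceil m/\log m\rceil$ groups the statistics are independent, and within each other group they are identical. Let every $\mu_i$ equal $(1.5\log J)^{1/2}$. By concavity of the power in the level, the best Bonferroni weights are equal. Both they and the single-step max-$T$ method need critical values asymptotic to $(2\log J)^{1/2}$, so their power tends to zero. Using $z_{\alpha/m}\sim(\log J)^{1/2}$ on the groups of identical statistics, and $\infty$ elsewhere, is valid and has power tending to one. Since $\lambda=J^{-1/2}$, the power of $b$ tends to one as well.

\subsection{Weights under arbitrary correlation}

Under strong correlation the prior matters. With two independent groups of identical statistics, for example, it determines how to divide $\alpha$ between them. Our main result is that only boundedly many such decisions ever need to be made.

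\begin{theorem}[A finite complete class]
\label{thm:class}
Let $0<\eps<1/2$. For every $J$, $\Sigma$ and $\pi$ there is a set $\mathcal S$ of at most
\[
N(\eps)=\exp\{\exp(C_\alpha\eps^{-25})\}
\]
valid weightings with the following property: for every valid $t$, some $s\in\mathcal S$ has $\Delta(s,t)\le\eps$. In particular, $\max_{s\in\mathcal S}\Pow(s)\ge\Pow^*-\eps$ for all power curves.
\end{theorem}

In the next result we count arithmetic operations, standard normal draws, and evaluations of elementary functions and of the $F_i$.

\begin{theorem}[Weights in the general case]
\label{thm:alg}
Let $0<\eps,\beta<1/2$. Given $\Sigma$ and $\pi$, a randomized algorithm runs in time $N(\eps)\{J\log(2/\beta)\}^C$ and returns a list of weightings. With probability at least $1-\beta$, they are all valid and the list has the property in Theorem \ref{thm:class}. Hence problem \eqref{problem} can be solved to additive accuracy $\eps$ in time of the same form.
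\end{theorem}

We have not tried to optimize the exponent $25$. The two exponentials, however, are needed.

\begin{proposition}[Lower bound]
\label{prop:lower}
Let $\Sigma=\Id$ and $\pi_i=1/J$, where $4$ divides $J$, and count true discoveries. For every set of fewer than $\exp(c_\alpha J/\log J)$ valid weightings, there is a mean $\mu$ at which each of them has power at most $\Pow^*-c_\alpha(\log J)^{-1/2}$.
\end{proposition}

Taking $\log J$ of order $\eps^{-2}$ shows that Theorem \ref{thm:class} requires $N(\eps)\ge\exp\{\exp(c_\alpha\eps^{-2})\}$ for small $\eps$. The proof also applies to a single weighting, so the rate $(\log J)^{-1/2}$ in Theorem \ref{thm:ref}(b) is optimal.

\subsection{A compactness theorem for convex functions}

Write $Z_i=\ip{v_i}{g}$, where the $v_i\in\R^d$ are unit vectors and $g$ has the standard Gaussian law $\gamma_d$. Each $M_t$ is then a convex 1-Lipschitz function of $g$. After a truncation of $t$, it differs from $M_b$ by a bounded amount. The following theorem shows that there are few such functions, up to small errors.

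\begin{theorem}[Compactness]
\label{thm:compact}
Let $A\ge1$ and $0<\delta<1/2$, and let $\phi:\R^d\to\R$ be convex and 1-Lipschitz. There is a subspace $V\subset L^2(\gamma_d)$ with
\[
\dim V\le\exp\{CA^2\delta^{-6}\log(1/\delta)\}
\]
such that, for every convex 1-Lipschitz $\psi$ with $\sup|\psi-\phi|\le A$, the function $\psi-\phi$ lies within $L^2$ distance $35\delta$ of $V$.
\end{theorem}

Convexity is essential: for $\phi=0$, the functions $\sin g_1,\ldots,\sin g_d$ are bounded, 1-Lipschitz and orthogonal. The proof has two steps. Convexity forces the smoothed gradients of all the $\psi-\phi$ at a point $x$ to lie near a subspace of bounded dimension. This subspace moves with $x$, and its values can span all of $\R^d$. An information inequality then shows that only boundedly many orthogonal polynomials of low degree can have their gradients near such a moving subspace.

\section{Application to Genome-Wide Association Studies}
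\label{sec:gwas}

\subsection{Independent blocks}

In an association study, $\Sigma$ is approximately the linkage disequilibrium matrix of the variants. The average power can be very small, and then an additive guarantee says little. A common model takes $\Sigma$ to be block diagonal, with arbitrary correlation inside each block. This model allows a relative guarantee.

\begin{theorem}[Weights for independent blocks]
\label{thm:block}
Suppose that $\Sigma$ is block diagonal, with $\pi(B)\le\kappa$ for every block $B$. Let $0<\eps\le1/5$ and $0<\beta<1/2$. For fixed $\alpha$ and any power curves, a randomized algorithm runs in time polynomial in $J$, $1/\eps$ and $\log(1/\beta)$. With probability at least $1-\beta$, it returns a valid $s$ with
\[
\Pow(s)\ge(1-5\eps)\Pow^*-C\kappa/\eps .
\]
\end{theorem}

With equal importances, the method is thus nearly optimal once the best expected number of discoveries is large compared with the largest block. We do not have a comparable relative guarantee for general $\Sigma$.

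\subsection{Practical remarks}

\textbf{(1)} Two-sided tests with unequal tails are covered by using the $2J$ statistics $\pm T_i$, since $\Sigma$ may be singular. \textbf{(2)} If $\Sigma$ is estimated by a correlation matrix with entrywise error at most $\eps^3/\log J$, for small $\eps$, then adding $C_\alpha\eps$ to each critical value restores validity (Lemma \ref{lem:compare}). \textbf{(3)} If only a few variants are expected to be non-null, it is natural to take $\pi_i$ proportional to the prior probability that variant $i$ is non-null, and to let $F_i$ be its power given that it is. The reference weighting and the list then depend on these probabilities, but not on the sizes of the effects. \textbf{(4)} Our results are theoretical, and we have not evaluated the methods on data.

\section*{Supplementary material}

We first collect standard facts. We then prove Theorem \ref{thm:ref}, the compactness theorem, and its two consequences. The proofs of Proposition \ref{prop:lower} and Theorem \ref{thm:block} come last.

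\section{Proofs}
\label{sec:proofs}

\subsection{Gaussian facts}

Below, $\xi$ is a standard Gaussian vector independent of everything else. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_r$ for the norm in $L^r$, and $\|\cdot\|=\|\cdot\|_2$.

\medskip\noindent\textbf{(F1)} If $t$ has a finite coordinate, then $M_t$ has no atoms. Let $G_t(z)$ be its $\Phi(z)$-quantile. The increasing function $G_t$ is 1-Lipschitz, by the Gaussian isoperimetric inequality \citep{Borell}, and convex, by the inequality of \citet{Ehr}. Validity means $G_t(z_\alpha)\le0$. The Lipschitz property gives, for $0\le y\le1/4$,
\begin{equation}
\label{shift}
\pr(M_t>x)\le\alpha+y\quad\Longrightarrow\quad t+x+C_\alpha y\ \text{ is valid}.
\end{equation}

\noindent\textbf{(F2)} Let $f^{=l}$ be the Hermite component of $f$ of degree $l$. Then $E|\nabla f|^2=\sum_ll\|f^{=l}\|^2$. The operator $U_\rho f(x)=Ef\{\rho x+(1-\rho^2)^{1/2}\xi\}$ multiplies $f^{=l}$ by $\rho^l$. A polynomial of degree at most $D$ satisfies $\|f\|_r\le(r-1)^{D/2}\|f\|$ for $r\ge2$ \citep[Chapter 5]{Janson}.

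\medskip\noindent\textbf{(F3)} The relative entropy of $\rho W+(1-\rho^2)^{1/2}\xi$ with respect to $\gamma_d$ is at most $\rho^2$ times that of $W$ \citep[Section 5.2]{BGL}.

\medskip\noindent\textbf{(F4)} Let $W$ be square integrable and $Y=aW+\xi$. The mutual information $\MI(W;Y)$ is at most $\frac12\log\det\{\Id+a^2\mathrm{cov}(W)\}$. It is at least $\frac12a^2E|W-E(W\mid Y)|^2$, by the formula of \citet{GSV} and the monotonicity of the mean squared error in $a$.

\subsection{Proof of Theorem \ref{thm:ref} - The reference weighting}

Jensen's inequality gives $E(M_s)_+\ge\max_i(-s_i)_+$. Thus $L(s)\ge(1-\alpha)\max_i(-s_i)_++\alpha\sum_i\pi_i(s_i)_+$, and a minimizer $b$ exists.

If $v_i=v_j$ then $b_i=b_j$, since otherwise we could lower the larger value without changing $M_b$. We may therefore merge identical statistics and add their importances. Then the index $i^*$ attaining $M_s$ is almost surely unique, $L$ is differentiable, and $\nabla L(b)=0$ reads
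\[
\pr(M_b>0,\ i^*=i)=\alpha\pi_i .
\]
Summing gives $\pr(M_b>0)=\alpha$. For any set $S$ of the original indices, put $M_S=\max_{i\in S}(Z_i-b_i)$. We also obtain
\begin{equation}
\label{blame}
\pr(M_S>0)\ge\alpha\pi(S).
\end{equation}
In particular, $z_\alpha\le b_i\le z_{\alpha\pi_i}$.

\paragraph{Part (a).} Let $p=\pi(S)>0$ and $z=z_{\alpha p}$, and let $G_S$ be the quantile function of $M_S$ as in (F1). We have $M_S+x\le M_t$, so $G_S(z_\alpha)\le-x$. By \eqref{blame}, $G_S(z)\ge0$. The Lipschitz property gives $x\le z-z_\alpha$, as claimed.

\paragraph{Part (b).} Let $\phi=(M_b)_+$, and keep the notation above with $x>0$. Since $z_\alpha\ge0$, monotonicity and convexity give
\[
G_b(4z/3)\ge G_S\{z+(z-z_\alpha)/3\}\ge G_S(z)+\{G_S(z)-G_S(z_\alpha)\}/3\ge x/3 .
\]
By Markov's inequality, $x\le3\|\phi\|\,\bPhi(4z_{\alpha p}/3)^{-1/2}$. The right side decreases in $p$, so it bounds the decreasing rearrangement of $(b_i-t_i)_+$ under $\pi$. Integrating over $p$,
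\begin{equation}
\label{lossvar}
\Delta(b,t)\le\frac{3\|\phi\|}{\alpha}\int_{z_\alpha}^\infty\bPhi(4z/3)^{-1/2}\,d\Phi(z)=C_\alpha\|\phi\| .
\end{equation}
The integral converges because $(4/3)^2/4<1/2$. Also $\|\phi\|^2\le2\,\mathrm{var}(\phi)$, because $\phi$ vanishes with probability at least $1/2$.

We bound the variance by a standard use of hypercontractivity. The gradient is $\nabla\phi=v_{i^*}1(M_b>0)$. Let $W$ be the sum of its Hermite components of degree at most $D$. By (F2),
\[
\mathrm{var}(\phi)\le E|W|^2+1/(D+2).
\]
For a unit vector $e$ we have $E\ip We^2\le E\ip{\nabla\phi}e^2=\alpha\sum_i\pi_i\ip{v_i}e^2\le\lambda$. Hence, for $r\ge2$,
\[
E|W|^2=E\ip{\nabla\phi}W\le E\max_i|\ip{v_i}W|\le J^{1/r}r^{D/2}\lambda^{1/2}.
\]
The matrix defining $\lambda$ has trace one, so $\ell\le\log J$. Take $r=4\ell^{-1}\log J\ge4$ and $D=\lfloor\ell/(4\log r)\rfloor$. Then $E|W|^2\le e^{-\ell/8}$, and so $\mathrm{var}(\phi)\le C\ell^{-1}\log r$. With \eqref{lossvar}, this proves (b). \qed

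\subsection{Proof of Theorem \ref{thm:compact} - Compactness}
\label{sec:pfcompact}

\subsubsection{The gradients at a point}

For a Lipschitz function $f$, write $\bar f(y)=Ef(y+\delta\xi)$. Put $\rho=(1-\delta^2)^{1/2}$, so that $U_\rho f(x)=\bar f(\rho x)$. Define
\begin{equation}
\label{defQ}
K=A^2\delta^{-5}e^{4A^2/\delta^4},\qquad H(x)=K\,\nabla^2\bar\phi(\rho x),\qquad Q(f)=E\ip{\{\Id+H(g)\}^{-1}\nabla f(g)}{\nabla f(g)} .
\end{equation}
These depend on $\phi$ but not on $\psi$. The matrix $H(x)$ is positive semidefinite. Integration by parts gives
\begin{equation}
\label{hess}
\nabla^2\bar\phi(y)=\delta^{-1}E\{\nabla\phi(y+\delta\xi)\,\xi^\top\}.
\end{equation}
By Bessel's inequality, the Frobenius norm of $H(x)$ is at most $K/\delta$. Thus $H(x)$ has at most $k=\lceil K^2/\delta^2\rceil$ eigenvalues above one.

\begin{lemma}
\label{lem:local}
If $\psi$ is as in Theorem \ref{thm:compact} and $u=\psi-\phi$, then $Q(U_\rho u)\le2\delta^2$.
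\end{lemma}

\begin{proof}
Fix $y$ and a unit vector $e$, and let $h(r)=\bar\phi(y+re)$. Split $\xi$ into its components along $e$ and orthogonal to $e$. This shows that $h$ is the convolution of a convex 1-Lipschitz function on $\R$ with the $\mathcal N(0,\delta^2)$ density $\varphi_\delta$. So $h''$ is the convolution of $\varphi_\delta$ with a positive measure of mass at most $2$. In particular, $h''\le1/\delta$. The identity
\[
\varphi_\delta(r-z)^2=\varphi_\delta(z)\,\varphi_\delta(2r-z)\,e^{r^2/\delta^2}
\]
and the Cauchy--Schwarz inequality give
\[
h''(r)^2\le h''(0)h''(2r)e^{r^2/\delta^2}\le\delta^{-1}h''(0)e^{r^2/\delta^2}.
\]
Let $R=2A/\delta$. The function $\bar\psi$ is convex and within $A$ of $\bar\phi$, so
\[
R\ip{\nabla\bar\psi(y)}e\le\bar\psi(y+Re)-\bar\psi(y)\le h(R)-h(0)+2A .
\]
Subtract $Rh'(0)$, divide by $R$, and apply Taylor's theorem:
\[
\ip{\nabla\bar u(y)}e\le\frac{2A}R+\frac R2\max_{0\le r\le R}h''(r)\le\delta\big[1+\{Kh''(0)\}^{1/2}\big].
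\]
The same bound holds for $-e$. Setting $y=\rho x$, we obtain for all vectors $e$
\[
\ip{\nabla U_\rho u(x)}e^2\le2\delta^2\ip{\{\Id+H(x)\}e}e .
\]
Now choose $e=\{\Id+H(x)\}^{-1}\nabla U_\rho u(x)$, and integrate over $x$.
\end{proof}

\subsubsection{From a moving subspace to a fixed one}

Let $\mathcal P_D$ be the space of polynomials on $\R^d$ with Gaussian mean zero and degree at most $D$.

\begin{lemma}
\label{lem:global}
Let $\Pi(x)$ be a measurable family of orthogonal projections on $\R^d$, of rank at most $k$, where $k,D\ge1$. Suppose that $f_1,\ldots,f_n\in\mathcal P_D$ are orthonormal and that
\[
E\,|\{\Id-\Pi(g)\}\nabla f_j(g)|^2\le1/20\quad\text{for all }j .
\]
Then $n\le(C\,9^DD^4k)^D$.
\end{lemma}

\begin{proof}
Let $\ff=n^{-1/2}(f_1,\ldots,f_n)$. Then $E|\ff|^2=1$, and $E\ip\ff e^2=1/n$ for every unit vector $e\in\R^n$. Set
\[
r=\frac1{20D^2},\qquad a=200D^2k^{1/2},\qquad g=(1-r)^{1/2}X+r^{1/2}\xi,\qquad Y=a\,\ff(g)+\zeta,
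\]
where $X,\xi,\zeta$ are independent standard Gaussian vectors. We show that $Y$ carries little information about $g$, and deduce that $\ff(g)$ can nevertheless be estimated well from $Y$. This is possible only for small $n$.

\emph{Step 1: the information is small.} Given $g$, the vector $X$ is independent of $Y$ and has law $\mathcal N\{(1-r)^{1/2}g,r\,\Id\}$. Apply (F3) to the law of $g$ given $Y$, and average. This gives $\MI(X;Y)\le(1-r)\MI(g;Y)$. By the chain rule,
\begin{equation}
\label{sdpi}
r\,\MI(g;Y)\le\MI(g;Y\mid X).
\end{equation}

Expand $f_j(g)$ in Hermite polynomials of $\xi$, with $X$ fixed. The constant term is $E(f_j\mid X)$. The linear term is $r^{1/2}\ip{U_{\sqrt{1-r}}\nabla f_j(X)}{\xi}$. The remaining terms have second moment
\[
\sum_{l\le D}\|f_j^{=l}\|^2\,\pr\{\mathrm{Binomial}(l,r)\ge2\}\le D^2r^2/2=r/40 .
\]
By (F2), the $L^2$ distance between $U_{\sqrt{1-r}}\nabla f_j$ and $\nabla f_j$ is at most $D^{3/2}r\le1/20$. So, writing $\nabla\ff$ for the Jacobian,
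\[
\ff(g)=E(\ff\mid X)+r^{1/2}\nabla\ff(X)\,\Pi(X)\,\xi+\mathcal R,\qquad
E|\mathcal R|^2\le r\Big\{\frac1{40}+\Big(\frac1{\sqrt{20}}+\frac1{20}\Big)^2\Big\}\le\frac r{10}.
\]

Let $\Gamma=\mathrm{cov}(\ff\mid X)$, and note that $E\,\mathrm{tr}\,\Gamma\le1$. Given $X$, choose an orthonormal basis $e_1,\ldots,e_n$ whose first $k'\le k$ vectors span the range of $\nabla\ff(X)\Pi(X)$. Then $\sum_{j>k'}\ip{\Gamma e_j}{e_j}\le E(|\mathcal R|^2\mid X)$. By (F4) and Hadamard's inequality,
\[
\MI(g;Y\mid X)\le E\sum_{j=1}^n\tfrac12\log(1+a^2\ip{\Gamma e_j}{e_j}).
\]
Use $\frac12\log(1+y^2)\le y$ for $j\le k'$, and $\frac12\log(1+y^2)\le y^2/2$ for $j>k'$. By the Cauchy--Schwarz inequality, the right side is at most $ak^{1/2}+a^2r/20$. With \eqref{sdpi} and the choice of $a$,
\begin{equation}
\label{infoupper}
\MI(g;Y)\le ak^{1/2}/r+a^2/20=3a^2/20 .
\end{equation}

\emph{Step 2: the dimension is small.} Let $\hat\ff=E(\ff\mid Y)$. By (F4) and \eqref{infoupper}, $1-E|\hat\ff|^2\le3/10$. Let $e(Y)$ be a unit vector in the direction of $\hat\ff$, and let $p$ be the probability of the event $|\ip{\ff(g)}{e(Y)}|>1/2$. By (F2), $(E|\ff|^4)^{1/2}\le3^D$. Jensen's inequality and the Cauchy--Schwarz inequality give
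\[
7/10\le E|\hat\ff|^2\le E\ip{\ff(g)}{e(Y)}^2\le1/4+3^Dp^{1/2}.
\]
Thus $p\ge9^{-D}/5$.

Let $p_0$ be the probability of the same event when $g$ and $Y$ are made independent. Put $\theta=(n/30)^{1/D}$; we may assume $\theta\ge2$. By (F2) and Markov's inequality, $p_0\le(2\theta^{D/2}n^{-1/2})^\theta\le e^{-\theta}$. The data processing inequality gives
\[
3a^2/20\ge\MI(g;Y)\ge p\log(1/p_0)-\log2\ge9^{-D}\theta/5-\log2 .
\]
Hence $\theta\le C\,9^DD^4k$, which proves the lemma.
\end{proof}

\subsubsection{The subspace}

Take $D=\lceil2\delta^{-2}\log(1/\delta)\rceil$. For later use we allow some numerical error. Let $\hat Q$ be any quadratic form on $\mathcal P_D$ with
\begin{equation}
\label{Qhat}
|\hat Q(f)-Q(f)|\le\delta^2\|f\|^2/100 .
\end{equation}
Let $V_0$ be the span of the eigenvectors of $\hat Q$ with eigenvalue at most $1/50$, and let $V$ be the span of $V_0$ and the constants.

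Let $\Pi(x)$ project onto the eigenvectors of $H(x)$ with eigenvalue above one. Then $\Id-\Pi\preceq2(\Id+H)^{-1}$. Every unit vector $f\in V_0$ has $Q(f)\le1/40$, so Lemma \ref{lem:global} applies to an orthonormal basis of $V_0$. It gives
\[
\log\dim V\le CD(D+\log k)\le CA^2\delta^{-6}\log(1/\delta).
\]

Now let $u=\psi-\phi$. It is 2-Lipschitz, so $\sum_ll\|u^{=l}\|^2\le4$. Since $(1-\rho^l)^2\le l\delta^2$, we have $\|u-U_\rho u\|\le2\delta$. Let $f$ be the projection of $U_\rho u$ onto $\mathcal P_D$, so that $\|f\|\le2$. Since $\rho^{2D}\le\delta^2$, both $U_\rho u-Eu-f$ and its gradient have $L^2$ norm at most $2\delta$. Together with Lemma \ref{lem:local}, this gives
\[
\|u-Eu-f\|\le4\delta,\qquad Q(f)^{1/2}\le\sqrt2\,\delta+2\delta\le4\delta .
\]
Let $f_1$ be the component of $f$ orthogonal to $V_0$. By \eqref{Qhat}, $\|f_1\|^2/50\le Q(f)+2\delta^2\|f\|^2/100$, and so $\|f_1\|\le29\delta$. Therefore $u$ is within $35\delta$ of $V$. \qed

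\subsection{Proof of Theorem \ref{thm:class} - A finite complete class}
\label{sec:pfclass}

It is enough to reach accuracy $C_\alpha\eps$ for all sufficiently small $\eps$. We allow approximate minimizers throughout, so that the proof also applies to the algorithm. Put
\[
A=2+\{2\log(1/(\alpha\eps))\}^{1/2},\qquad\delta=\eps^4/A^2 .
\]

\paragraph{Truncation.} Let $b$ minimize $L$ to within $\alpha\eps$. Comparing $b$ with $b+1$ gives
\[
\pr(M_b>1)\le E\{(M_b)_+-(M_b-1)_+\}\le\alpha(1+\eps)\le3/4 .
\]
Hence $G_b(-1)\le1$, and (F1) gives $\pr(M_b>A)\le\bPhi(A-2)\le\alpha\eps$.

Let $t$ be valid. We write $\wedge$ for the coordinatewise minimum, and use the identity
\begin{equation}
\label{lattice}
M_{s\wedge s'}=\max(M_s,M_{s'}).
\end{equation}
Comparing $b$ with $b\wedge(t+A)$ gives
\[
\alpha\sum_i\pi_i(b_i-t_i-A)_+\le E(M_t-A)_++\alpha\eps\le2\alpha\eps .
\]
The last step uses $G_t(z)\le z_+$, which follows from (F1).

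Let $\mathcal B=\prod_i[b_i-A,b_i+A]$, and obtain $t'\in\mathcal B$ by clipping each $t_i$ to its interval. Then $t'_i-t_i\le(b_i-t_i-A)_+$ and $M_{t'}\le\max(M_t,M_b-A)$. Therefore
\begin{equation}
\label{trunc}
\Delta(t',t)\le2\eps,\qquad\pr(M_{t'}>0)\le\alpha+\eps .
\end{equation}

\paragraph{The list.} Apply Theorem \ref{thm:compact} with $\phi=M_b$, and let $n=\dim V$. In an orthonormal basis of $V$, take a grid $\mathcal F$ of mesh $\delta n^{-1/2}$ in the cube $[-A,A]^n$. Then
\[
\log\log|\mathcal F|\le CA^2\delta^{-6}\log(1/\delta)\le C_\alpha\eps^{-25}.
\]
For each $f\in\mathcal F$, let $s^f$ minimize the convex function
\begin{equation}
\label{second}
L_f(s)=\sum_i\pi_is_i+\delta^{-1/2}E(M_s-M_b-f)_+
\end{equation}
over $\mathcal B$, to within $\delta^{1/2}$. Add to all coordinates of $s^f$ the constant $G_{s^f}(z_\alpha)$, which makes the level exactly $\alpha$. The resulting valid weightings form $\mathcal S$.

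\paragraph{The list is complete.} The function $M_{t'}$ is convex, 1-Lipschitz and within $A$ of $M_b$. So some $f\in\mathcal F$ satisfies
\[
\|M_{t'}-M_b-f\|\le36\delta .
\]
Write $s=s^f$. Compare $s$ with $s\wedge t'\in\mathcal B$ in \eqref{second}. By \eqref{lattice}, passing from $s$ to $s\wedge t'$ increases the expectation by at most $E(M_{t'}-M_b-f)_+\le36\delta$. Hence
\begin{equation}
\label{dom}
\sum_i\pi_i(s_i-t_i')_+\le37\delta^{1/2}.
\end{equation}
Next compare $s$ with $t'$. This gives $E(M_s-M_b-f)_+\le2A\delta^{1/2}+37\delta$, and so
\[
E(M_s-M_{t'})_+\le2A\delta^{1/2}+73\delta\le C\eps^2 .
\]
By Markov's inequality and \eqref{trunc}, $\pr(M_s>\eps)\le\alpha+C\eps$. By \eqref{shift}, the constant added to $s$ is at most $C_\alpha\eps$. With \eqref{trunc} and \eqref{dom}, the corresponding member $\tilde s$ of $\mathcal S$ has $\Delta(\tilde s,t)\le C_\alpha\eps$. \qed

\subsection{Proof of Theorem \ref{thm:alg} - Weights in the general case}

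\subsubsection{Reducing the dimension}

The next lemma is a form of the Gaussian comparison bound of \citet{CCK}.

\begin{lemma}
\label{lem:compare}
Let $\Sigma,\Sigma'$ be correlation matrices with $\max_{i,j}|\Sigma_{ij}-\Sigma'_{ij}|\le\eps^3/\log J$, where $0<\eps\le c$. If $t$ is valid for one of them, then $t+C_\alpha\eps$ is valid for the other.
\end{lemma}

\begin{proof}
Let $\chi$ increase smoothly from $0$ at $\eps$ to $1$ at $2\eps$, with $|\chi'|\le C/\eps$ and $|\chi''|\le C/\eps^2$. Put $\theta=\eps^{-1}\log J$ and
\[
h(x)=\chi\Big(\theta^{-1}\log\sum_ie^{\theta(x_i-t_i)}\Big).
\]
Then $h=0$ if $\max_i(x_i-t_i)\le0$, and $h=1$ if $\max_i(x_i-t_i)>2\eps$. Also $\sum_{i,j}|\partial_i\partial_jh|\le C\eps^{-2}\log J$. By Gaussian interpolation, the expectations of $h$ under the two laws differ by at most $C\eps$. So $\pr(M_t>2\eps)\le\alpha+C\eps$ under the other law, and \eqref{shift} applies.
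\end{proof}

\subsubsection{Method for computing weights}

We may assume that $\pi_i\ge1/(2J)$. Indeed, replacing $\pi$ by its average with the uniform vector decreases $\Delta$ by at most a factor of two. The algorithm uses the values of $A$, $\delta$, $K$ and $D$ given above.

\begin{enumerate}
\item Project the vectors $v_i$ at random to dimension $d=\lceil C\eps^{-6}\log^3J\rceil$ and normalize them. Let $\Sigma'$ be their Gram matrix, and use it in steps 2--4.
\item Minimize \eqref{ref} over $[0,z_{\alpha/(2J)}]^J$ to accuracy $\alpha\eps$, obtaining $b$.
\item With $\phi=M_b$, estimate the form $Q$ of \eqref{defQ} on $\mathcal P_D$ to the accuracy \eqref{Qhat}. Diagonalize it, and form $V$ and $\mathcal F$.
\item For each $f\in\mathcal F$, minimize \eqref{second} over $\mathcal B$ to accuracy $\delta^{1/2}$, obtaining $s^f$.
\item Under the original $\Sigma$, add to each $s^f$ a simulated upper $\alpha(1-\eps/2)$ quantile of $M_{s^f}$.
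\end{enumerate}

\emph{Step 1.} By the lemma of \citet{JL}, the hypothesis of Lemma \ref{lem:compare} holds with probability at least $0.99$. The dimension of $\mathcal P_D$ is at most $(d+1)^D$. Since $(\log J)^{3D}\le(3D)!\,J$, this is at most $J\exp(C_\alpha\eps^{-25})$.

\emph{Steps 2 and 4.} The box in step 2 contains the minimizers of $L$, by \eqref{blame}. Each objective is the expectation of a convex function of $s$, whose subgradients are explicit and have norm at most $1+\delta^{-1/2}$. The averaged projected stochastic subgradient method reaches the required accuracy with failure probability $\beta'$ in a number of steps polynomial in $J$, $1/\delta$, $1/\alpha$ and $\log(1/\beta')$ \citep{NJLS}. We take $\beta'=1/(200|\mathcal F|)$.

\emph{Step 3.} At a given $x$, averaging $m$ samples in \eqref{hess} estimates $H(x)$ with mean squared Frobenius error at most $K^2d/(\delta^2m)$. Projection onto the positive semidefinite cone does not increase this error. On that cone, $H\mapsto(\Id+H)^{-1}$ is 1-Lipschitz in operator norm. In the Hermite basis, each entry of $Q$ is the mean of a variable with second moment at most $9^DD^2$, by (F2). So a number of samples polynomial in $(d+1)^D$, $9^D$, $K$ and $1/\delta$ gives \eqref{Qhat} with probability at least $0.99$.

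\emph{Step 5.} By the Dvoretzky--Kiefer--Wolfowitz inequality, $C_\alpha\eps^{-2}\log(|\mathcal F|/\beta')$ samples give every output a level in $[\alpha(1-\eps),\alpha]$, except with probability $\beta'$. By (F1), the added constant then exceeds the exact one by at most $C_\alpha\eps$.

Suppose that all steps succeed, and let $t$ be valid for $\Sigma$. By Lemma \ref{lem:compare}, $t+C_\alpha\eps$ is valid for $\Sigma'$. Section \ref{sec:pfclass} gives an $f$ for which $\Delta(s^f,t)\le C_\alpha\eps$ and $s^f+C_\alpha\eps$ is valid for $\Sigma'$. By Lemma \ref{lem:compare} again, step 5 adds at most $C_\alpha\eps$ to $s^f$. So the output has the required property, after rescaling $\eps$.

Steps 1--4 succeed together with probability at least $0.9$. Repeat them $O\{\log(2/\beta)\}$ times, discarding any run in which $\dim V$ exceeds the bound in Theorem \ref{thm:compact}. Pool the results, and run step 5 on the pooled list with failure probability $\beta/2$. This gives the stated probability and running time. To solve \eqref{problem}, return the member with the largest power. \qed

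\subsection{Proof of Proposition \ref{prop:lower} - Lower bound}

Write $J=4m$ and $x=z_{\alpha/m}$. For a set $S$ of size $m$, let $\mu_i=x$ on $S$ and $\mu_i=0$ elsewhere. Bonferroni's method applied to $S$ shows that $\Pow^*\ge1/8$.

A valid $s$ satisfies $\sum_i\bPhi(s_i)\le-\log(1-\alpha)\le2\alpha$. The map $p\mapsto\bPhi(z_p-x)$ is concave and increasing, so
\[
\frac1J\sum_i\bPhi(s_i-x)\le\bPhi(z_{\alpha/(2m)}-x)\le\frac12-2\eta,\qquad\eta=c_\alpha(\log J)^{-1/2}.
\]
The last step holds because the normal hazard rate at $z\ge0$ is at most $z+1$. Choose $S$ uniformly at random. By the inequality of \citet{Hoef} for sampling without replacement, $m^{-1}\sum_{i\in S}\bPhi(s_i-x)\le1/2-\eta$ except with probability $e^{-2m\eta^2}$. So for any fewer than $e^{2m\eta^2}$ valid weightings, there is an $S$ at which all have power at most $1/8-\eta/4$. \qed

\subsection{Proof of Theorem \ref{thm:block} - Weights for independent blocks}

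Let $e_B(t)=\pr\{\max_{i\in B}(Z_i-t_i)>0\}$ and $\Lambda=-\log(1-\alpha)<1$. Validity means $-\sum_B\log(1-e_B)\le\Lambda$. Let $\Pow_B\le\kappa$ be the contribution of block $B$ to the power, and note that $\kappa\ge1/J$.

Use the grid $\tau_k=k/J$ for $0\le k\le m$, where $\tau_m$ is the first point above $z_{\eps\Lambda/J}$. Round a valid $t$ up to the grid and cap it at $\tau_m$. This loses at most $\kappa$ in power, and leaves $\sum_Be_B\le(1+\eps)\Lambda$. Draw $n$ independent copies $Z^{(l)}$ of $Z$, with $n$ polynomial in $J$, $1/\eps$ and $\log(1/\beta)$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ the empirical frequencies satisfy $|\hat e_B-e_B|\le\eps\Lambda/J$ for all blocks and all grid vectors.

We now use the standard linear program for closure problems \citep{Picard}. The variable $x_{ik}$ stands for $t_i\le\tau_k$, and $y_{Bl}$ stands for an exceedance in block $B$ in sample $l$. With $x_{i,-1}=0$, maximize $\sum_{i,k}\pi_i(x_{ik}-x_{i,k-1})F_i(\tau_k)$ subject to
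\[
0\le x_{i0}\le\cdots\le x_{im}=1,\qquad0\le y_{Bl}\le1,\qquad y_{Bl}\ge x_{ik}\ \text{ if }i\in B\text{ and }Z^{(l)}_i>\tau_k,
\]
and to the budget $n^{-1}\sum_{B,l}y_{Bl}\le(1+2\eps)\Lambda$. The optimal value is at least $\Pow^*-\kappa$. Without the budget, the feasible set is a product over blocks of polytopes defined by order constraints, and these have integral vertices. An optimal vertex of the full program lies on an edge of this product. It is therefore fractional in at most one block.

Switch off that block, by setting its critical values to $\infty$. Also switch off the blocks with $\hat e_B>\eps$, of which there are at most $2/\eps$. Then switch off further blocks in increasing order of $\Pow_B/\hat e_B$, with those having $\hat e_B=0$ placed last, until $\sum_B\hat e_B\le(1-3\eps)\Lambda$. Apart from the last one, these further blocks carry at most a fraction $5\eps$ of the remaining estimated error. They therefore carry at most that fraction of the remaining power. The result has power at least $(1-5\eps)\Pow^*-C\kappa/\eps$.

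Finally, each $e_B\le2\eps$ and $\sum_Be_B\le(1-2\eps)\Lambda$. Hence $-\sum_B\log(1-e_B)\le\sum_Be_B/(1-2\eps)\le\Lambda$, and the result is valid. \qed

\end{document}
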